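\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\hq}{/\!\!/}
\DeclareMathOperator{\Map}{Map}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\rank}{rank}

\title{Incompleteness of Lie Group Symmetries in\\
Wide Fully Connected Networks on Large Generic Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

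\begin{document}
\maketitle

\begin{abstract}
A data-dependent symmetry is a group action that moves the weights of a network while fixing its outputs on a batch.
We ask whether a finite-dimensional Lie group, acting in an arbitrary nonlinear way, can account for all continuous output-preserving motion.
We prove that it cannot, for fully connected networks with biases, a standard activation such as ReLU, tanh or GELU, and fixed depth and input and output dimensions.
For almost every dataset of sufficiently large size $k$, the set of interpolating parameters has a connected component that is not an orbit of any Lie group, and is not even homotopy equivalent to one.
This holds at every common hidden width above a constant times $\sqrt k$ when there are two or more hidden layers, and above $3k$ when there is one.
Both bounds are within a constant factor of the width needed to interpolate at all.
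The proof lifts an obstruction from a narrow subnetwork to the full network, using the generalized Sullivan conjecture.
For analytic activations, it follows that finitely many one-parameter symmetries whose generators span these level sets must generate an infinite-dimensional Lie algebra.
\end{abstract}

\section{Introduction}

A parameter space symmetry changes the weights of a network without changing its loss.
Such symmetries produce flat directions at minima and conserved quantities of training \citep{zhao2023}.
In the best case they describe the minimum entirely.
For a deep linear network with square weights and invertible data, the minimum is a single orbit of a product of general linear groups, and its topology can be read off from that group \citep{zhao2025mode}.

For overparameterized nonlinear networks, the classical symmetries reach only a small part of the minimum.
\citet{zhao2026} therefore search a much larger class, in which a Lie group acts nonlinearly and the action depends on the batch.
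They construct such actions, learn others numerically, and note that it is open whether the known symmetries are complete.
Behind this lies a more basic question: \emph{is there any Lie group, known or not, whose orbits fill the level sets?}
No local argument can rule this out, because a regular level set looks locally like an orbit of translations.

In this paper, we answer the question negatively for fully connected networks with standard activations, on large generic batches, once the width exceeds a constant multiple of the interpolation threshold.
The group may have any finite dimension and need not be compact, connected or linear.
The action may depend arbitrarily on the inputs and labels, and need only be continuous on the one level set in question.

The level sets of a large network are too complicated to compute, so we work with subnetworks.
\citet{zhao2026} show that symmetries lift from subnetworks, and we show that an obstruction to symmetry lifts as well.
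We isolate an extension property that a wide level set would have if it were an orbit.
The property survives the merging of hidden units, but fails in a narrow network that is only just able to fit the data.

Our main contributions are:
\begin{itemize}
\item An incompleteness theorem for all Lie groups, for almost every large dataset, at every width above a constant multiple of the interpolation threshold (Theorem~\ref{thm:main}).
\item A deterministic criterion that derives incompleteness from a single subnetwork in which one layer needs many more units than it has inputs (Theorem~\ref{thm:lift}).
\item For analytic activations, two ways to recover completeness: an infinite-dimensional group generated by finitely many flows, or, when the width exceeds the batch size, an abelian group on a smaller domain (Section~\ref{sec:recover}).
\end{itemize}

\section{Related Work}

\paragraph{Completeness of parameter symmetry.}
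Completeness has mostly been studied for transformations that preserve the network function on all inputs; see the survey of \citet{zhao2025survey}.
Permutations and sign flips are complete for generic tanh networks \citep{fefferman1994}, and there are recent classifications for shallow and certain three-layer ReLU networks \citep{ramakrishnan2026,gegenfurtner2026}.
\citet{nguyenmontufar2026} obtain locally complete families of one-parameter symmetries under a constant-rank assumption.
Our question is global and concerns a finite batch.

\paragraph{Data-dependent symmetry.}
\citet{zhao2023} construct a nonlinear action of the general linear group for a single input.
The closest work to ours is \citet{zhao2026}.
For two-layer blocks on a finite batch, they give an abelian action on an open domain and factor certain output-preserving maps into subnetwork transformations.
Those results construct symmetries, while ours limits every construction based on a Lie group.

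\paragraph{Topology of the minimum.}
For smooth activations the minimum is generically a manifold \citep{cooper2021}.
Connectivity results are known for wide or dropout-stable networks \citep{nguyen2019,kuditipudi2019}, and \citet{bucarelli2024} give upper bounds on Betti numbers of sublevel sets.
We borrow two devices from this literature: the splitting of hidden units \citep{fukumizu2000,simsek2021}, and the construction of a second solution in unused units \citep{kuditipudi2019}.
Our analysis of orbits follows the theory of elliptic and Gorenstein spaces \citep{fht1988,fht1991}.
Our coincidence lemma combines the homological Borsuk--Ulam argument of \citet{walker1983} with the shifted cyclic subgroups of modular representation theory \citep{carlson1983}.

\section{Completeness of Parameter Space Symmetry}

In this section, we define completeness and state the main theorem.

\subsection{Level Sets and Complete Symmetries}

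Consider a network with $L$ hidden layers of widths $\bH=(H_1,\dots,H_L)$, input dimension $H_0=n$ and output dimension $m$.
On a batch $X\in\R^{n\times k}$ it computes
\[
X_0=X,\qquad X_i=\sigma(W_iX_{i-1}+b_i\mathbf 1^\top),\qquad F_X(\theta)=W_{L+1}X_L+b_{L+1}\mathbf 1^\top ,
\]
where $\theta=(W_i,b_i)_i\in\Theta=\R^p$.
For labels $Y\in\R^{m\times k}$, the \emph{level set} is
\[
M_{\bH}=\{\theta\in\Theta: F_X(\theta)=Y\}.
\]
When nonempty, this is the set of global minima of the squared loss.
The incoming weights of a unit always include its bias.

We call $\sigma$ \emph{tame} if it is continuous and definable in an o-minimal expansion of the real field \citep{vandendries1998}.
We call it \emph{standard} if it is ReLU, leaky ReLU, or tame, real analytic and not a polynomial.
Sigmoid, tanh, softplus, SiLU and GELU are standard \citep{speissegger1999}.

Lie groups are finite-dimensional and second countable.
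A continuous symmetry of $F_X$, or of the squared loss, in the sense of \citet{zhao2026} restricts to a continuous action on $M_{\bH}$.
We call a continuous action of a Lie group $G$ on $M_{\bH}$ \emph{complete} if every connected component of $M_{\bH}$ lies in one orbit.
This is weaker than transitivity, since it only asks $G$ to relate parameters that are joined by an output-preserving path.

A \emph{homogeneous space} is a quotient of a Lie group by a closed subgroup.
The orbits of a complete action are unions of components, hence locally compact, hence homeomorphic to homogeneous spaces.
Their components are then homogeneous spaces as well.

\subsection{No Lie Group Is Complete}

\begin{theorem}[Incompleteness]
\label{thm:main}
Let $\sigma$ be standard and let $n,m,L\ge1$.
There is $k_0=k_0(n,m,L)$ such that the following holds for every $k\ge k_0$ and Lebesgue almost every $(X,Y)$.
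If all hidden layers have width $H$, where
\[
H\ge 12m\lceil\sqrt k\,\rceil\quad(L\ge2),\qquad\qquad H\ge 3k\quad(L=1),
\]
then $M_{\bH}$ has a connected component that is not homotopy equivalent to a homogeneous space.
In particular, no continuous action of a Lie group on $M_{\bH}$ is complete.
For $L\ge3$, one can take $k_0=\max\{2n,k_1(m,L)\}$ for some $k_1$.
\end{theorem}

For fixed $n,m,L$, the bounds on $H$ are optimal up to a constant factor.
Indeed, $p$ has order $H^2$ when $L\ge2$ and order $H$ when $L=1$, and almost every level set is empty when $p<mk$.
Appendix~\ref{app:main} derives the theorem from the criterion in the next section.

\section{Building Obstructions from Subnetworks}

We now fix arbitrary data $(X,Y)$.
Say that layer $\ell$ of an architecture $\bw=(w_1,\dots,w_L)$ is \emph{critical} if $M_{\bw}$ is nonempty but becomes empty when $w_\ell$ is lowered by one.
We put $w_0=n$.

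\begin{theorem}[Lifting an obstruction]
\label{thm:lift}
Let $\sigma$ be tame. Suppose that layer $\ell$ of $\bw$ is critical and
\[
w_\ell\ge 240\,(w_{\ell-1}+3)^2 .
\]
Let $\bH$ be any architecture with $H_i\ge3w_i$ for $1\le i\le L$ and with $p\le H_\ell^3$ parameters.
Then $M_{\bH}$ has a connected component that is not homotopy equivalent to a homogeneous space.
\end{theorem}

For example, take scalar outputs, distinct inputs and any tame nonpolynomial $\sigma$.
The architecture $(1,h)$ has $n+3h+2$ parameters and interpolates when $h=k$.
So if $k>n+11522$, the theorem applies to almost every $Y$, with two hidden layers of any common width $H\ge3k$.

\subsection{Subnetworks as fixed sets}

Permutations of the units in a hidden layer act on $M_{\bH}$.
A parameter is fixed by the swap of two units exactly when they have equal incoming and equal outgoing weights.
Merging them and adding their outgoing weights identifies the fixed set with the level set of a network that has one unit fewer.

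Fix $\theta^*\in M_{\bw}$.
For $\bH\ge\bw$, pad $\theta^*$ by appending \emph{zero units}, whose incoming and outgoing weights all vanish.
Let $C_{\bH}$ be the component of $M_{\bH}$ containing the padded point.

\begin{lemma}
\label{lem:fixed}
Let $\bH\ge\bw$.
\begin{enumerate}
\item[(a)] If $H_i>w_i$, then $C_{\bH}$ is invariant under all permutations of layer $i$.
If $\bH'$ is obtained by lowering $H_i$ by one, then $C_{\bH'}$ is a component of the fixed set in $C_{\bH}$ of the swap of the last two units of that layer.
\item[(b)] Suppose $\bH\ge2\bw$, and let $\tau$ swap units $2a-1$ and $2a$, for all $a\le\lfloor H_i/2\rfloor$, in every hidden layer $i$.
Then the inclusion of $M_{\bH}^\tau\cong M_{\lceil\bH/2\rceil}$ in $M_{\bH}$ is null-homotopic.
\end{enumerate}
\end{lemma}

\subsection{An extension property of orbits}
\label{sec:extension}

Let $h=w_\ell$, and let $d=w_{\ell-1}+1$ be the number of incoming weights of a unit in the critical layer.
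Let $r$ be the least odd integer greater than $d$, and set
\begin{equation}
\label{eq:constants}
s=29,\qquad q=2r,\qquad N=2sq+1 .
\end{equation}
Then $q\ge6$, and the hypothesis of Theorem~\ref{thm:lift} gives $Nq\le59q^2\le236(d+2)^2\le h$.
Divide the first $Nq$ units of layer $\ell$ into $N$ \emph{blocks} of size $q$.
The product of alternating groups $\Gamma=(A_q)^N$ permutes the units within blocks.

We test $\Gamma$-spaces against a fixed pair of spaces.
Let $\B$ be a CW model of the homotopy fiber of Quillen's plus construction $BA_q\to BA_q^+$.
It is acyclic \citep{hausmann1979}.
Attach an interval to $\B$ at a vertex, and take the free end as base point.
Let $\T_0\to\B$ be the induced $A_q$-cover.
Then $\T_0\simeq\Omega BA_q^+$, and $A_q$ acts trivially on its homology, because the action factors through $\pi_1(BA_q^+)=1$.
Put
\[
\T=\T_0^N,\qquad \T_{\le s}=\{y\in\T:\text{all but at most $s$ coordinates lie over the base point}\}.
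\]
Both are free $\Gamma$-CW complexes.

Write $\widehat C$ for the Bousfield--Kan $2$-completion of a space $C$ \citep{bousfield1972}.
A $\Gamma$-space $C$ has the \emph{extension property} if the restriction
\[
\Map_\Gamma(\T,\widehat C)\longrightarrow\Map_\Gamma(\T_{\le s},\widehat C)
\]
is a weak equivalence.
Informally, a family of motions that can be performed on any $s$ blocks at a time can be performed on all blocks at once.

\begin{proposition}[Orbits have the extension property]
\label{prop:orbits}
Let $\mu\ge Nq$, and let the symmetric group $S_\mu\supset\Gamma$ act on a simply connected CW complex $C$ of dimension at most $p$.
Suppose that $C$ is homotopy equivalent to a homogeneous space and that $\binom{\lfloor\mu/3\rfloor}{s+1}>3p^3$.
Then $C$ has the extension property.
\end{proposition}

No compatibility between the permutations and the Lie group is assumed.

\begin{proof}[Proof sketch]
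The mod $2$ cohomology of the loop space of $C$ has at most $3p^3$ generators in each degree.
A representation of $S_\mu$ this small involves at most $s$ blocks in each of its simple constituents.
The same then holds for the $2$-primary homotopy groups of $C$.
Since $\B$ is acyclic, all obstruction groups vanish.
Appendix~\ref{app:orbits} gives the full proof.
\end{proof}

\begin{proposition}[The property passes to fixed sets]
\label{prop:descent}
Let $C$ be a CW complex with a $\Gamma$-action that has the extension property.
Then so does every $\Gamma$-invariant component of $C$.
If $\tau$ is an involution commuting with $\Gamma$ and $C$ is a finite-dimensional $\langle\tau\rangle$-CW complex, then so does $C^\tau$.
\end{proposition}

\begin{proposition}[The property fails near a critical layer]
\label{prop:fails}
Under the hypotheses of Theorem~\ref{thm:lift}, let $\bw'$ be $\bw$ with $2sq$ units added to layer $\ell$.
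Then $C_{\bw'}$ does not have the extension property.
\end{proposition}

Lemma~\ref{lem:fixed} and the last two propositions are proved in Appendix~\ref{app:subnetworks}.
We now assemble them.

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Every level set is an equivariant CW complex of dimension at most $p$ for its unit permutations (Appendix~\ref{app:fixed}).
Take $\tau$ as in Lemma~\ref{lem:fixed}(b), and let $\mu=\lfloor H_\ell/2\rfloor$.
Since $2sq\le h/6$, we have $\mu\ge h+2sq$.
The group $S_\mu$ permutes the swapped pairs in layer $\ell$ and commutes with $\tau$.

Regard $C'=C_{\lceil\bH/2\rceil}$ as a component of $M_{\bH}^\tau$, and let $C$ be the component of $M_{\bH}$ containing it.
By Lemma~\ref{lem:fixed}(a), $C'$ and hence $C$ are invariant under $S_\mu\times\langle\tau\rangle$.
By Lemma~\ref{lem:fixed}(b), the inclusion $C'\to C$ has a lift $\lambda$ to the universal cover $\widetilde C$.
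Each $g\in S_\mu\times\langle\tau\rangle$ has a unique lift $\tilde g$ with $\tilde g\lambda=\lambda g$, and these lifts form an action.
The set $\lambda(C')$ is a component of the preimage of $M_{\bH}^\tau$ and is fixed by $\tilde\tau$.
It is therefore a component of $\widetilde C^{\tilde\tau}$.

Suppose that $C$ is homotopy equivalent to a homogeneous space. Then so is $\widetilde C$.
Since $H_\ell\ge3h\ge11520$,
\[
\binom{\lfloor H_\ell/6\rfloor}{30}\ge\Big(\frac{H_\ell}{200}\Big)^{30}>3H_\ell^9\ge3p^3 .
\]
So $\widetilde C$ has the extension property by Proposition~\ref{prop:orbits}, and $C'$ has it by Proposition~\ref{prop:descent}.

Now lower the widths from $\lceil\bH/2\rceil$ to $\bw'$ one unit at a time, using Lemma~\ref{lem:fixed}(a).
Each swap involves two units outside the blocks, so it commutes with $\Gamma$.
Each component obtained is $\Gamma$-invariant, because layer $\ell$ keeps more than $h$ units.
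By Proposition~\ref{prop:descent}, $C_{\bw'}$ has the extension property.
This contradicts Proposition~\ref{prop:fails}.
\end{proof}

\section{Recovering Completeness}
\label{sec:recover}

Theorem~\ref{thm:main} concerns finite-dimensional groups acting on a whole level set.
We show that neither restriction can be dropped.
An \emph{infinitesimal symmetry} is a smooth vector field $v$ on $\Theta$ whose flow exists for all time and which satisfies $DF_X\,v=0$.

\begin{corollary}[Complete generators do not close up]
\label{cor:generators}
In the setting of Theorem~\ref{thm:main}, let $\sigma$ be analytic.
For almost every $(X,Y)$, there are $p$ infinitesimal symmetries that span $\ker DF_X$ at every point of $M_{\bH}$.
Every family with this spanning property generates an infinite-dimensional Lie algebra.
\end{corollary}

Thus any two points of a component are related by a composition of flows from one finite list.
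What fails is that these flows cannot belong to a Lie group, as the flows of learned matrix generators do.

\begin{proposition}[Completeness on a dense domain]
\label{prop:dense}
Let $\sigma$ be standard and analytic, let the inputs be distinct, and let all hidden layers have width $H>k$.
There are an open set $\Theta'\subset\Theta$, whose complement has codimension at least $H-k$, and a smooth free action of $\R^{p-mk}$ on $\Theta'$ whose orbits are exactly the sets $F_X^{-1}(Y)\cap\Theta'$.
\end{proposition}

This extends the output-compensation idea of \citet{zhao2026} to all output-preserving directions.
Both proofs are in Appendix~\ref{app:recover}.

\section{Discussion}

For large generic batches and widths above a constant multiple of the interpolation threshold, the minimum of a fully connected network cannot be described by the orbits of a Lie group in the way that the linear example suggests.
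A method that searches over Lie groups can find useful symmetries, but none that is complete on the whole level set.
Proposition~\ref{prop:dense} shows that the obstruction can be confined to a set of measure zero, so random sampling need not detect it.

Our constants are large and unoptimized, and the results say nothing about small batches.
We also do not exclude a Lie group with finitely many orbits on a level set.
Bounding the least possible number of orbits, and finding the smallest batch size at which completeness fails, remain open.

\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

\appendix
\section*{Appendix}

Homology and cohomology have coefficients in $\F_2$ unless stated otherwise.
Hopf algebras are graded, connected and of finite type.
We write $\Ind$ for the indecomposables of a graded algebra, and $\Z_2$ for the $2$-adic integers.

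The completion $\widehat C$ is formed from the singular complex of $C$, so it is functorial.
An equivariant map from a free CW complex to $C$ induces one to $\widehat C$, and completion commutes with disjoint unions up to weak equivalence.
If $C$ is simply connected with finitely generated homotopy groups, then completion preserves mod $2$ cohomology and $\pi_i\widehat C=\pi_iC\otimes\Z_2$ \citep{bousfield1972}.

\section{Orbits have the extension property}
\label{app:orbits}

This section proves Proposition~\ref{prop:orbits}.

\subsection{Generators of the loop space}

We use two structure theorems \citep{milnor1965}.
A Hopf algebra is a free module over each Hopf subalgebra.
A commutative Hopf algebra over $\F_2$ is, as an algebra, a tensor product of algebras $\F_2[x]$ and $\F_2[x]/(x^{2^f})$ (Borel's theorem).
Hence the Poincar\'e series of a commutative or cocommutative Hopf algebra $A$ has a unique expression
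\[
P_A(t)=\prod_{a\ge1}(1+t^a)^{c_a(A)},\qquad c_a(A)\ge0 .
\]
If $A$ is commutative, then $\dim\Ind^aA\le c_a(A)$.

\begin{lemma}
\label{lem:generators}
Let $C$ be a simply connected CW complex of dimension at most $p$ that is homotopy equivalent to a homogeneous space.
Then $C$ is homotopy equivalent to a closed manifold, and $\dim\Ind^aH^*(\Omega C)\le3p^3$ for every $a$.
\end{lemma}

\begin{proof}
\emph{Reduction to a compact group.}
Write $C\simeq G/G'$ with $G$ connected.
Then $G'$ is connected, since $C$ is simply connected.
Choose maximal compact subgroups $K'\subset G'$ and $K\subset G$ with $K'\subset K$.
These two inclusions are homotopy equivalences, so $C\simeq Q:=K/K'$.
The fundamental class of $Q$ shows that $\dim Q\le p$.

Divide $K$ by the kernel of its action.
A compact group acting effectively on $Q$ has rank at most $p$ and dimension at most $p(p+1)/2\le p^2$.
The space $Q$ fibers over the torus $K/K'[K,K]$ with connected fiber, so this torus is trivial and $[K,K]$ acts transitively.
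Replacing $K$ by the universal cover of $[K,K]$, we may assume that $K$ is compact and simply connected, with the same bounds.

\emph{A central subalgebra.}
Put $R=H_*(\Omega K)$ and $\Hh=H_*(\Omega Q)$, and let $A\subset\Hh$ be the image of $R$.
By \citet{bott1956,bott1958}, $R$ is commutative, is generated in degrees at most $\dim K$, and has Poincar\'e series $\prod_{i=1}^{\rank K}(1-t^{2m_i})^{-1}$ for positive integers $m_i$.
Since $(1-t^a)^{-1}=\prod_{f\ge0}(1+t^{2^fa})$, we have $c_a(R)\le p$.
The series $P_R$ is the product of $P_A$ and the series of the Hopf kernel of $R\to A$, so $c_a(A)\le p$.

Looping the action $K\times Q\to Q$ gives an algebra map $R\otimes\Hh\to\Hh$ that is the identity on $\Hh$.
Thus $A$ is central.
The principal fibration $\Omega K\to\Omega Q\to K'$ has a finite complex as base, and $R$ is Noetherian.
Filtering by the cells of $K'$ shows that $\Hh$ is a finitely generated $A$-module.
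So $W=\Hh\hq A$ is a finite-dimensional Hopf algebra, and $P_\Hh=P_AP_W$.

\emph{The top degree of $W$.}
By Borel's theorem, $A\cong\F_2[y_1,\dots,y_e]\otimes A'$ with $A'$ finite-dimensional.
Here $e\le\rank K\le p$ by comparison of growth rates, and $\deg y_i\le\dim K\le p^2$.
The degree of $P_A$ as a rational function is therefore at least $-p^3$.

For large $f$, the $2^f$-th powers in $A$ form the polynomial Hopf subalgebra $A_0=\F_2[y_1^{2^f},\dots,y_e^{2^f}]$.
Its generators are a central regular sequence in $\Hh$.
The quotient $\Hh\hq A_0$ is a finite-dimensional Hopf algebra, hence a Frobenius algebra, with socle in its top degree.
By change of rings, $\Ext_\Hh(\F_2,\Hh)$ is one-dimensional.
It lies in $\Ext$-degree $e$ and internal degree
\[
\deg P_{\Hh\hq A_0}-\sum_i2^f\deg y_i=\deg P_\Hh ,
\]
so its total cohomological degree is $e-\deg P_\Hh$.

This group is the second page of the Moore spectral sequence for $\Ext_{C_*(\Omega Q)}(\F_2,C_*(\Omega Q))$.
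For a simply connected closed manifold $Q$, the latter is one-dimensional and lies in degree $\dim Q$ \citep{fht1988}.
Hence $\deg P_\Hh=e-\dim Q\le p$, and
\[
\sum_a a\,c_a(W)=\deg P_W=\deg P_\Hh-\deg P_A\le p+p^3 .
\]
Therefore $c_a(\Hh)=c_a(A)+c_a(W)\le3p^3$.
The commutative Hopf algebra $H^*(\Omega Q)$ has the same Poincar\'e series as $\Hh$, which proves the bound.
\end{proof}

\subsection{Small modules}

Choose a $3$-cycle $\rho_b$ in each block $b$, and put $e_b=1-\frac13(1+\rho_b+\rho_b^2)$.
These are commuting idempotents over $\Z_{(2)}$.
Let $T=\langle\rho_1,\dots,\rho_N\rangle$.
Call a $\Z_{(2)}[T]$-module \emph{small} if every product of $s+1$ distinct $e_b$ acts on it as zero.
Smallness is preserved by submodules, quotients, direct sums, extensions and duals.

\begin{lemma}
\label{lem:small}
Let $\nu=\lfloor\mu/3\rfloor$. Every $\F_2[S_\mu]$-module $V$ with $\dim V<\binom{\nu}{s+1}$ is small.
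\end{lemma}

\begin{proof}
Extend the $\rho_b$ to $\nu$ disjoint $3$-cycles, and diagonalize these on $V\otimes\F_4$.
If $V$ is not small, some character occurs that is nontrivial on exactly $a\ge s+1$ of them.
Conjugation in $S_\mu$ permutes the cycles arbitrarily and inverts each one separately.
So all $2^a\binom\nu a$ such characters occur, and
$\dim V\ge2^a\binom\nu a\ge\binom a{s+1}\binom\nu a\ge\binom\nu{s+1}$.
\end{proof}

An action on a simply connected space is an action in the pointed homotopy category.
It therefore induces actions on the homotopy groups, and on the cohomology of the loop space and of its connected covers.

\begin{lemma}
\label{lem:homotopy}
Let $T$ act on a simply connected space $C$ with finitely generated homotopy groups.
If $\Ind H^*(\Omega C)$ is small, then $\pi_iC\otimes\Z_{(2)}$ is small for all $i\ge2$.
\end{lemma}

\begin{proof}
Let $\Omega_i$ be the $(i-1)$-connected cover of $\Omega C$, so that $\Omega_1=\Omega C$.
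Assume that $\Ind H^*(\Omega_i)$ is small, and put $\pi=\pi_{i+1}C$.
We show that $\pi_{(2)}$ and $\Ind H^*(\Omega_{i+1})$ are small. The lemma then follows by induction.

We have $\Ind^iH^*(\Omega_i)=\operatorname{Hom}(\pi,\F_2)$, so $\pi/2\pi$ is small.
An idempotent that vanishes on $\pi/2\pi$ vanishes on $\pi_{(2)}$, by Nakayama's lemma.
So $\pi_{(2)}$ is small.
The $e_b$ split it as $\bigoplus_{|S|\le s}\pi_S$, where $\rho_b$ acts trivially on $\pi_S$ for $b\notin S$.
Let $\Lambda=H^*(K(\pi,i))=\bigotimes_SH^*(K(\pi_S,i))$.
Its primitives are the direct sum of the primitives of the factors, so they form a small module.

Consider the fibration of loop spaces $\Omega_{i+1}\to\Omega_i\to K(\pi,i)$.
Let $J$ be the Hopf kernel of $\Lambda\to H^*(\Omega_i)$. It vanishes in degree $i$.
The algebra $\Lambda$ is polynomial on primitive generators, except for possible primitive exterior generators of degree one when $i=1$ \citep{serre1953}.
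Its Hopf subalgebra $J$ is therefore primitively generated \citep{milnor1965}, and squaring is injective on the primitives of $J$.
Thus $J$ is polynomial, and $\Ind J$ is small.

The Eilenberg--Moore spectral sequence of this fibration converges to $H^*(\Omega_{i+1})$.
For $i=1$ this uses \citet{dwyer1974} and the fact that deck transformations of the universal cover of a connected loop space are homotopic to the identity.
Since $\Lambda$ is free over $J$ and $H^*(\Omega_i)$ is free over $\Lambda\hq J$, there is a natural isomorphism of algebras \citep[cf.][]{smith1967}
\[
E_2=\Tor_\Lambda\big(\F_2,H^*(\Omega_i)\big)\cong\big(\F_2\otimes_\Lambda H^*(\Omega_i)\big)\otimes\Tor_J(\F_2,\F_2).
\]
The second factor is the exterior algebra on a copy of $\Ind J$ in column $-1$.
So $E_2$ is generated by columns $0$ and $-1$, and the spectral sequence collapses.
Moreover, $\Ind E_2$ is a quotient of $\Ind H^*(\Omega_i)\oplus\Ind J$, hence small.
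As $T$ has odd order, we can lift $\Ind E_2$ equivariantly to a generating submodule of $H^*(\Omega_{i+1})$.
Thus $\Ind H^*(\Omega_{i+1})$ is small.
\end{proof}

\subsection{Vanishing of the obstructions}

\begin{proof}[Proof of Proposition~\ref{prop:orbits}]
By the three lemmas, each $\pi_i\widehat C$ is a small $\Z_2[\Gamma]$-module, finitely generated over $\Z_2$.
We claim that for every such module $V$,
\begin{equation}
\label{eq:vanish}
H^*(\T/\Gamma,\T_{\le s}/\Gamma;V)=0 .
\end{equation}

First let $V$ be simple, and let $S_0$ be the set of factors of $\Gamma$ that act nontrivially.
The restriction of $V$ to each factor is a direct sum of copies of one simple module.
The conjugates of $\rho_b$ generate the $b$-th factor.
So for $b\in S_0$, the idempotent $e_b$ is nonzero on every nonzero subspace invariant under that factor.
The factors commute, so applying these idempotents in turn gives $\big(\prod_{b\in S_0}e_b\big)V\ne0$.
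Hence $|S_0|\le s$.

Filter $\T/\Gamma=\B^N$ by the number of coordinates away from the base point.
Above $\T_{\le s}/\Gamma$, the relative cohomology of each step is a sum of groups $H^*((\B,*)^S;V)$ with $|S|>s$.
Choose $b\in S\setminus S_0$.
The coefficients are pulled back from the coordinates other than $b$, and the cellular chain complex of $(\B,*)$ is contractible.
So each of these groups vanishes, which proves \eqref{eq:vanish} for simple $V$.

Long exact sequences give \eqref{eq:vanish} for finite $V$.
In general $V=\varprojlim V/2^fV$.
Its cochain complex is then an inverse limit of acyclic complexes along surjections, hence acyclic.

Equivariant maps from a free $\Gamma$-complex to $\widehat C$ are sections of a bundle over the quotient, with simply connected fiber $\widehat C$.
For $i\ge0$, consider extending such a map from $(\T\times S^{i-1})\cup(\T_{\le s}\times D^i)$ to $\T\times D^i$.
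The obstructions lie in shifts of the groups \eqref{eq:vanish}, so every such map extends.
The restriction map is therefore a weak equivalence.
\end{proof}

\section{Building obstructions from subnetworks}
\label{app:subnetworks}

This section proves Lemma~\ref{lem:fixed} and Propositions~\ref{prop:descent} and~\ref{prop:fails}.

\subsection{Fixed sets}
\label{app:fixed}

\paragraph{Cell structure.}
For tame $\sigma$, a level set $M\subset\R^p$ is closed and definable, and unit permutations permute coordinates.
The chamber $\{\theta_1\le\dots\le\theta_p\}$ meets each orbit of the coordinate permutations exactly once.
Triangulate it locally finitely, compatibly with its faces and with all coordinate permutations of $M$.
To do so, apply definable triangulation \citep{vandendries1998} to its one-point compactification, delete the added point, and subdivide.
The translates of this triangulation make $M$ a CW complex in which any permutation that preserves a cell fixes it pointwise.
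This structure passes to invariant components and to their covers.

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
(a) In the padded point, the last unit $z$ of layer $i$ is a zero unit.
Let $a$ be another unit of that layer.
Move the incoming weights of $z$ to those of $a$, transfer the outgoing weights of $a$ linearly to $z$, and move the incoming weights of $a$ to zero.
This path lies in $M_{\bH}$ and ends at the image of the padded point under the transposition $(a\ z)$.
These transpositions generate the symmetric group, which proves invariance.
When $a$ is the second to last unit, the midpoint of the transfer is the fixed point corresponding to the padded point of $M_{\bH'}$.
This proves the second claim.

(b) Call the second unit of each swapped pair \emph{even}.
Each layer has at least $w_i$ even units, so we may fix a network on the even units with output $Y$.
Deform $\theta\in M_{\bH}^\tau$ in four linear steps.
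\begin{enumerate}
\item In all layers at once, transfer the outgoing weights of each even unit to its partner. Partners keep equal incoming weights throughout, so no activation changes.
\item Move the incoming weights of the even units to those of the fixed network, with zero weight on non-even hidden units. The output and the non-even units do not read the even units, so they are unaffected.
\item Move the output layer to that of the fixed network. The output is linear in this layer and equals $Y$ at both ends.
\item Move the incoming weights of the non-even units to zero.
\end{enumerate}
The deformation is continuous in $\theta$, stays in $M_{\bH}$, and ends at a point independent of $\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Let $C'$ be an invariant component.
The quotients $\T/\Gamma$ and $\T_{\le s}/\Gamma$ are connected.
So both mapping spaces split into maps to $\widehat{C'}$ and maps to its complement, compatibly with restriction.
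This proves the first claim.

The generalized Sullivan conjecture is the following theorem: for a finite-dimensional $\langle\tau\rangle$-CW complex $C$, the natural map
\[
\widehat{C^\tau}\longrightarrow(\widehat C)^{h\tau}=\Map_{\langle\tau\rangle}(S^\infty,\widehat C)
\]
is a weak equivalence (\citealp{carlsson1991}; see also \citealp{dmn1989,lannes1992}).
By naturality, this map is $\Gamma$-equivariant.
For a free $\Gamma$-CW complex $Z$, we obtain a weak equivalence, natural in $Z$,
\[
\Map_\Gamma(Z,\widehat{C^\tau})\longrightarrow\Map_\Gamma\big(Z,(\widehat C)^{h\tau}\big)=\Map_\Gamma(Z,\widehat C)^{h\tau}.
\]
Homotopy fixed points preserve equivariant maps that are weak equivalences.
Applying this to the restriction from $\T$ to $\T_{\le s}$ proves the second claim.
\end{proof}

\subsection{A coincidence lemma}

Recall that $q=2r$, with $r$ odd and $r>d$.
Let $E\subset A_q$ consist of the products of an even number of the transpositions $s_i=(2i+1\ \ 2i+2)$, $0\le i<r$.
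Let $x\colon E\to\Z/2$ record whether $1$ and $2$ are exchanged, and regard $x$ as a class in $H^1(BE)$.

\begin{lemma}
\label{lem:borsuk}
The image of $x^d$ in $H^d(\T_0/E)$ is nonzero.
\end{lemma}

\begin{proof}
Let $\mathbb K$ be a field of characteristic $2$ containing a primitive $r$-th root of unity $\zeta$.
Let $\rho\in A_q$ be the shift $a\mapsto a+2\pmod q$, which has order $r$.
Put
\[
g_i=\prod_{i'\ne i}s_{i'}\in E,\qquad z=\sum_{i=0}^{r-1}\zeta^{-i}g_i\in\mathbb K[E].
\]
Then $\rho z\rho^{-1}=\zeta z$ and $z^2=\sum_i\zeta^{-2i}=0$, and the coefficients of $z$ sum to zero.

The cellular chain complex of $\T_0$ over $\mathbb K$ splits into subcomplexes $D^{(j)}$, $j\in\Z/r$, on which $\rho$ acts by $\zeta^j$.
We have $zD^{(j)}\subset D^{(j+1)}$.
Since $\rho$ acts trivially on homology, $D^{(j)}$ is acyclic for $1\le j\le d$.
Choose a vertex $y$ and let $c_0=\sum_{i<r}\rho^iy\in D^{(0)}$, whose coefficients sum to $1$.
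We construct $j$-chains $c_j\in D^{(j)}$ with
\[
\partial c_j=zc_{j-1},\qquad1\le j\le d .
\]
This is possible because $zc_{j-1}$ is a cycle in $D^{(j)}$: it has degree zero when $j=1$, and boundary $z^2c_{j-2}=0$ otherwise.
The image of $c_d$ in the chains of $\T_0/E$ is a cycle, as $z$ acts there by zero.

Let $a$ be the antipodal map of $S^\infty$.
The standard chain complex of $S^\infty$ has one free $\mathbb K[\langle a\rangle]$-generator $\omega_j$ in each degree, with $\partial\omega_j=(1+a)\omega_{j-1}$.
Choose a cellular map $f\colon\T_0\to S^\infty$ that is equivariant along $x$.
Under $x$, we have $g_0\mapsto1$ and $g_i\mapsto a$ for $i\ne0$, so $z\mapsto1+a$.
Write $f_*c_j=(\alpha_j+\beta_ja)\omega_j$.
The relation $\partial f_*c_j=(1+a)f_*c_{j-1}$ gives
\[
\alpha_d+\beta_d=\dots=\alpha_0+\beta_0=1 .
\]
So the cycle defined by $c_d$ maps to the generator of $H_d(\R P^\infty;\mathbb K)$, and $x^d$ takes the value $1$ on it.
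\end{proof}

\subsection{Failure near a critical layer}

\begin{proof}[Proof of Proposition~\ref{prop:fails}]
\emph{An equivariant map on $\T_{\le s}$.}
The idea is that the added units can stand in for any $s$ blocks.
Let $U_b$ and $V_b$ be the outgoing and incoming weights of block $b$ in $\theta^*$.
Divide the added units into $2s$ \emph{spare blocks} of size $q$, indexed by $\xi\in\{\frac14,\frac34,\dots,s-\frac14\}$.
Write $[u]=\min\{1,\max\{0,u\}\}$, and let
\[
\Delta=\{t\in[0,1]^N:\text{at most $s$ coordinates are nonzero}\}.
\]
For $t\in\Delta$, place open intervals $I_1,\dots,I_N$ of lengths $[3t_b]$ end to end, starting at $0$.
They are disjoint and lie in $[0,s]$.
Let $\delta_{b\xi}$ be the distance from $\xi$ to $\R\setminus I_b$.
For each $\xi$, at most one $\delta_{b\xi}$ is positive.
If $t_b\ge\frac13$, then $I_b$ has length one, so $\delta_{b\xi}\ge\frac14$ for some $\xi$.
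Hence
\[
\lambda_{b\xi}=[3t_b-1]\,\frac{(\delta_{b\xi}-\frac18)_+}{\sum_{\xi'}(\delta_{b\xi'}-\frac18)_+},
\]
set to zero for $t_b\le\frac13$, is continuous on $\Delta$.

Define $\theta(t)$ by keeping all other weights as in $\theta^*$ and assigning outgoing and incoming weights
\[
\text{block }b:\ \Big((1-[3t_b-1])U_b,\ [3-3t_b]V_b\Big),\qquad
\text{spare block }\xi:\ \Big(\sum_b\lambda_{b\xi}U_b,\ \sum_b[8\delta_{b\xi}]V_b\Big).
\]
Wherever $U_b$ appears with a nonzero coefficient, the incoming weights are exactly $V_b$.
The coefficients of $U_b$ sum to one.
So the next layer receives the same input as in $\theta^*$, and $\theta(t)\in M_{\bw'}$.
Since $\Delta$ is connected and $\theta(0)$ is the padded point, $\theta(t)\in C_{\bw'}$.
When $t_b=1$, block $b$ consists of zero units, so $\theta(t)$ is fixed by the $b$-th factor of $\Gamma$.

The interval attached to $\B$ is covered by $A_q\times[0,1]\subset\T_0$, with $0$ over the base point.
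This gives each $y\in\T_0$ coordinates $(g,t)$, where off these intervals we set $t=1$ and leave $g$ arbitrary.
By the preceding paragraph,
\[
(y_1,\dots,y_N)\longmapsto(g_1,\dots,g_N)\cdot\theta(t_1,\dots,t_N)
\]
is a well-defined continuous $\Gamma$-map $\T_{\le s}\to C_{\bw'}$.

\emph{No equivariant map on $\T$.}
For $\theta\in M_{\bw'}$, let $v_{b,1},v_{b,2}\in\R^d$ be the incoming weights of the first two units of block $b$.
If $v_{b,1}=v_{b,2}$ for all $b$, merging these pairs would fit the data with $h+2sq-N=h-1$ units in layer $\ell$.
This is impossible, because the layer is critical.
Normalizing $(v_{b,1}-v_{b,2})_b$ therefore gives a map $C_{\bw'}\to S^{Nd-1}$.
It is $E^N$-equivariant, where the $b$-th copy of $E$ acts on the $b$-th copy of $\R^d$ by the sign $(-1)^x$.

The mod $2$ Euler class of this representation is $x_1^d\cdots x_N^d$.
It vanishes in the Borel equivariant cohomology of $S^{Nd-1}$, and hence in that of its completion, since this sphere is simply connected.
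If $C_{\bw'}$ had the extension property, we would obtain $E^N$-maps
\[
\T\longrightarrow\widehat{C_{\bw'}}\longrightarrow\widehat{S^{Nd-1}} .
\]
Then $x_1^d\cdots x_N^d$ would vanish in $H^*(\T/E^N)=H^*((\T_0/E)^N)$.
This contradicts Lemma~\ref{lem:borsuk} and the K\"unneth theorem.
\end{proof}

\section{Proof of the incompleteness theorem}
\label{app:main}

We use two known interpolation results.
\begin{enumerate}
\item[(I1)] For continuous nonpolynomial $\sigma$ and distinct inputs $x_1,\dots,x_k$, the vectors $(\sigma(v\cdot x_i+b))_{i\le k}$ span $\R^k$ \citep[Theorem~5.1]{pinkus1999}. So one hidden layer of width $k$ fits all labels.
\item[(I2)] Two hidden layers of widths $(a_1,a_2)$ fit all scalar labels on almost every batch of size $k$, in any input dimension, in each of the following cases: $\sigma$ is ReLU or leaky ReLU and $4\lfloor a_1/4\rfloor\lfloor a_2/4\rfloor\ge k$ \citep[Theorem~3.1]{yun2019}; or $\sigma$ is analytic and nonpolynomial and $a_2\ge2\lceil k/(a_1-1)\rceil$ \citep{madden2024}.
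\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\omega=4m\lceil\sqrt k\,\rceil$.
By (I2), applied to each output coordinate in parallel, hidden widths $(\omega,\omega)$ fit every $Y$ for almost every $X$.

We may append hidden layers of width $m$.
Indeed, the range of $\sigma$ contains an interval, so every $Y$ is an affine image of $\sigma(Y')$ for some $Y'$.
We may also prepend a layer of width one.
Let it compute $\sigma(\varepsilon X_{1i}+b)$, with rational $\varepsilon\ne0$ and $b$ chosen so that all arguments lie in an open interval on which $\sigma$ is a diffeomorphism.
Each of these countably many maps pulls null sets back to null sets, so for almost every $X$ the resulting scalar batch satisfies (I2).

Consider the architectures
\[
\begin{array}{lll}
L=1:&\bw=(h),&\ell=1,\\
L=2:&\bw=(h,\omega),&\ell=1,\\
L\ge3:&\bw=(1,h,\omega,m,\dots,m),&\ell=2 .
\end{array}
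\]
For almost every $X$ and every $Y$, there is a least $h$ with $M_{\bw}\ne\emptyset$.
It satisfies $h\le k$ when $L=1$, by (I1), and $h\le\omega$ otherwise.
In particular $H\ge3w_i$ for all $1\le i\le L$.

Let $h_0=240(w_{\ell-1}+3)^2$.
With $h_0$ in place of $h$, the architecture has $O(\sqrt k)$ parameters, with a constant depending on $n,m,L$.
When $L\ge3$, it has $n+O(\sqrt k)$ parameters, with a constant depending only on $m,L$.
For $k\ge k_0$, with $k_0$ of the stated form, this count is less than $mk$.
Definable maps do not increase dimension, so the labels that this architecture fits form a null set.
Hence $h>h_0$ for almost every $(X,Y)$, and layer $\ell$ is critical.

Finally, $p=H(n+1)+(L-1)H(H+1)+m(H+1)$.
We may assume $n\le k/2$, and we have $k\le H^2$.
So $p\le H^3$ once $k$ is large in terms of $m$ and $L$.
Theorem~\ref{thm:lift} now applies, and the exceptional set of data does not depend on $H$.
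\end{proof}

\section{Recovering completeness}
\label{app:recover}

\begin{proof}[Proof of Corollary~\ref{cor:generators}]
By Sard's theorem, almost every $Y$ is a regular value of $F_X$ at all widths.
Let $J=DF_X$ and
\[
\Pi=\det(JJ^\top)I-J^\top\operatorname{adj}(JJ^\top)J .
\]
Then $J\Pi=0$ on all of $\Theta$.
At regular points, $\Pi$ is a nonzero multiple of the orthogonal projection onto $\ker J$.
The $p$ columns of $\Pi/(1+\|\Pi\|_F^2)$ are smooth and bounded, so their flows exist for all time.
They form the required family.

Suppose that a spanning family generates a finite-dimensional Lie algebra.
A finite-dimensional Lie algebra generated by vector fields with global flows integrates to an action of a connected Lie group \citep{palais1957}.
This action preserves $M_{\bH}$, and its orbits there are open by the spanning property.
They are therefore the components of $M_{\bH}$, which contradicts Theorem~\ref{thm:main}.
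\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Let $\eta$ denote the parameters of the hidden layers.
Let $Z$ be the closed definable set of $\eta$ for which some $X_i$ with $1\le i\le L$ has rank less than $k$.
If $i$ is the first such layer, then the columns $a_1,\dots,a_k$ of $X_{i-1}$ are distinct.
Moreover, for some $\lambda\in S^{k-1}$, the incoming weights of all $H$ units of layer $i$ lie in the zero set of
\[
(v,b)\longmapsto\sum_j\lambda_j\sigma(v\cdot a_j+b).
\]
This function is analytic, and nonzero by (I1).
So $Z$ has codimension at least $H-(k-1)$.

Fix $\eta_0\notin Z$, and let $O$ be the set of $\eta$ for which the segment from $\eta_0$ to $\eta$ misses $Z$.
This set is open and star-shaped, hence diffeomorphic to a Euclidean space.
Its complement is a definable image of $Z\times[1,\infty)$, so it has codimension at least $H-k$.
Let $\Theta'=\{\theta:\eta\in O\}$.

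Over $O$, the output is a surjective linear function of the output layer.
Its kernels form a vector bundle, which is trivial because $O$ is contractible.
This gives a diffeomorphism $\Theta'\cong\R^{m\times k}\times\R^{p-mk}$ under which $F_X$ is the first projection.
Translation in the second factor is the required action.
\end{proof}

\end{document}
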